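# Entries of the Matrix Modulus as Differences of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each singular value of a matrix is a difference of two convex functions with Lipschitz constant one in the nuclear norm. We find the corresponding statement for the entries of the modulus $\sqrt{AA^T}$ of a real $n\times m$ matrix, $n\le m$. For every symmetric $W$, the least nuclear norm Lipschitz constant of two convex functions with difference ${\rm tr}(W\sqrt{AA^T})$ is, up to absolute factors, the spectral norm of $W$ plus $(\lambda_{\max}(W)-\lambda_{\min}(W))\log n$. The order is also found for every other orthogonally invariant norm. In the Frobenius norm and for $n\ge2$, each single entry of the matrix valued Fischer-Burmeister function requires a constant of order $\sqrt n\log n$, although the entry itself has an absolute Lipschitz constant. For the second order cone the required constant is bounded in the dimension. On the self-adjoint trace class of an infinite dimensional real Hilbert space, ${\rm tr}(W|X|)$ is a difference of continuous convex functions on some ball only if the bounded self-adjoint operator $W$ is a multiple of the identity.

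**Keywords:** matrix modulus, Fischer-Burmeister function, difference of convex functions, Bernstein's inequality

**AMS subject classifications:** 90C33, 90C26, 15A60, 26B25

## 1 Introduction

We write $\mathcal M_{n,m}$ for the real $n\times m$ matrices, always with $n\le m$, and $\mathcal S^n$ for the symmetric matrices of order $n$. Both spaces carry the inner product $A\bullet B={\rm tr}(AB^T)$. The singular values of $A$ are $\sigma_1\ge\dots\ge\sigma_n$. Its nuclear, Frobenius and spectral norms are $\|A\|_*$, $\|A\|_{\mathcal F}$ and $\|A\|_\infty$. The *modulus* of $A$ is
$$|A|:=\sqrt{AA^T}\in\mathcal S^n .$$
It generates the basic nonsmooth functions of semidefinite complementarity. These are the projection $X_+=\frac12(X+|X|)$ onto the positive semidefinite cone, the min function, and the smoothed Fischer-Burmeister function:
$$\Phi_{\min}(X,Y)=\tfrac12(X+Y-|X-Y|),\qquad \Psi_{\rm FB}(\varepsilon,X,Y)=X+Y-\big|[\varepsilon I\ \ X\ \ Y]\big| . \tag{1}$$
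The Fischer-Burmeister function itself is $\Phi_{\rm FB}=\Psi_{\rm FB}(0,\cdot,\cdot)$.

Sun and Sun [11] introduced $G^{\rm mat}(A)=g(|A|)$ for even functions $g$ and used it to prove that $\Phi_{\rm FB}$ is strongly semismooth. They recall that eigenvalues are semismooth for a simple reason: by Fan's maximum principle, each is a difference of two convex functions (a *DC function*). Likewise, $\sigma_k$ is a difference of two convex sums of singular values, both 1-Lipschitz in the nuclear norm. The modulus is treated in [11] by other means. Yet the trace of $|A|$ is a norm, and the scalar Fischer-Burmeister function is concave. This suggests a question. *How large must two convex functions be if their difference is one entry of $|A|$ or, more generally, the function*
$$f_W(A):=W\bullet|A|,\qquad W\in\mathcal S^n\,?$$

For the theory of DC functions and mappings we refer to Hartman [8] and Veselý and Zajíček [12]. Bačák and Borwein [2] discuss examples from spectral theory. Dolgopolik [7] studies matrix valued functions with DC entries and uses decompositions of the entries to reformulate semidefinite constraints. Ding, Sun, Sun and Toh [6] extend the Lipschitz and semismoothness properties to general spectral operators. The closest quantitative results concern Lipschitz constants. The modulus is $\sqrt2$-Lipschitz in the Frobenius norm (Araki and Yamagami [1]), while its Lipschitz constant in the nuclear norm has order $\log n$ (Davies [5]). The latter fact gives a logarithmic lower bound in our question for certain matrices $W$ of high rank. Lipschitz constants give no growing lower bound for a single entry or in the Frobenius norm, and they give no upper bound. We know of no published estimate that does.

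The purpose of this paper is to answer the question, up to absolute factors, for every $W$ and every orthogonally invariant norm. Put
$${\rm sp}(W):=\lambda_{\max}(W)-\lambda_{\min}(W),\qquad \beta(W):=\|W\|_\infty+{\rm sp}(W)\log n .$$
In the Schatten $p$-norm the least Lipschitz constant of the two convex functions has order $n^{1-1/p}\beta(W)$ (Theorem 4.4). Thus one diagonal entry of $|A|$ is harder to decompose, by a factor of order $\log n$, than the sum of all $n$ of them.

Section 3 proves the upper bound by writing $f_W$ as the derivative of a family of norms. Section 4 proves the lower bound from the symmetries of a single entry and applies the result to (1) and to $G^{\rm mat}$. We then turn to the second order cone and, finally, to infinite dimensions. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Basic Concepts and Preliminary Results

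### 2.1 The DC constant

**Definition 2.1** *Let $f$ be a real function on a finite dimensional normed space. Its DC constant ${\rm dc}(f)\in[0,\infty]$ is the infimum of all $K$ such that $f=\psi_1-\psi_2$ with $\psi_1,\psi_2$ convex and globally $K$-Lipschitz.*

A subscript on dc indicates the norm. We use the following facts without comment. The DC constant is subadditive and absolutely homogeneous, and $f$ is $2\,{\rm dc}(f)$-Lipschitz. If $T$ is affine and $L$-Lipschitz, then ${\rm dc}(f\circ T)\le L\,{\rm dc}(f)$. By the Arzelà-Ascoli theorem, a finite infimum is attained, and dc is lower semicontinuous under pointwise convergence.

Let $\|\cdot\|_\diamond$ be an orthogonally invariant norm on $\mathcal M_{n,m}$, that is, a symmetric gauge function of the singular values [3, Chapter IV]. Put $\tau:=\|[I\ 0]\|_\diamond$. Then $(\tau/n)\|A\|_*\le\|A\|_\diamond\le\tau\|A\|_\infty$, and therefore
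$$\tau^{-1}{\rm dc}_\infty(f)\ \le\ {\rm dc}_\diamond(f)\ \le\ (n/\tau)\,{\rm dc}_*(f). \tag{2}$$
We regard $\mathcal S^n$ as a subspace of $\mathcal M_{n,m}$ through $X\mapsto[X\ 0]$, so (2) also applies on $\mathcal S^n$.

### 2.2 Second derivatives of singular values

In this subsection $m>n$. Call $A$ *regular* if its singular values are positive and distinct. The other matrices form a closed semialgebraic set of codimension at least two, which almost every line avoids. Hence a continuous function $f$ that is smooth at regular points is convex as soon as
$$f''(A;H):=\frac{d^2}{dt^2}f(A+tH)\Big|_{t=0}\ge0$$
for all regular $A$ and all $H$.

Let $A=[\Sigma\ 0]$ be regular, where $\Sigma={\rm diag}(\sigma_1,\dots,\sigma_n)$. Write $H=[H_1\ H_2]$ with $H_1$ square, and let $r_i$ be the length of the $i$th row of $H_2$. The perturbation formulas for a simple eigenvalue of
$$\Xi(A):=\begin{bmatrix}0&A\\A^T&0\end{bmatrix}$$
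give $\sigma_i'=H_{ii}$ and
$$\sigma_i''=\sum_{j\ne i}\left[\frac{(H_{ij}+H_{ji})^2}{2(\sigma_i-\sigma_j)}+\frac{(H_{ij}-H_{ji})^2}{2(\sigma_i+\sigma_j)}\right]+\frac{r_i^2}{\sigma_i}. \tag{3}$$
Here and in Section 3 indices run from 1 to $n$. For $a,b>0$ we have
$$\frac1{a+b}=\frac2\pi\int_0^\infty\frac{y^2\,dy}{(y^2+a^2)(y^2+b^2)},\qquad a=\frac2\pi\int_0^\infty\Big(1-\frac{y^2}{y^2+a^2}\Big)dy. \tag{4}$$
Summing (3) and using (4), we find that the second derivative of the nuclear norm at $[R\ 0]$ in the direction $H$ is
$$\frac1\pi\int_0^\infty y^2\,{\rm tr}(E^T\Gamma_yE\Gamma_y)\,dy+{\rm tr}(H_2^TR^{-1}H_2), \tag{5}$$
where $E=H_1-H_1^T$ and $\Gamma_y=(y^2I+R^2)^{-1}$. By orthogonal invariance and continuity, this holds for every positive definite $R$.

We shall absorb error terms into the orthogonally invariant norm
$$\Omega(A):=\|A\|_*+\sum_{i<j}\Big(\max\{\sigma_i,\sigma_j\}+\sqrt{\sigma_i^2+\sigma_j^2}\Big)\ \le\ 2n\|A\|_* .$$

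**Lemma 2.2** *If $A=[\Sigma\ 0]$ is regular, then $\Omega''(A;H)\ge q$, where*
$$q:=\sum_{i<j}\frac{(\sigma_iH_{jj}-\sigma_jH_{ii})^2}{(\sigma_i+\sigma_j)^3}+\sum_{i\ne j}\frac{H_{ij}^2}{\sigma_i+\sigma_j}+\sum_i\frac{r_i^2}{\sigma_i}. \tag{6}$$

**Proof.** Write $\Omega=\phi(\sigma)$, so that $\Omega''=(\sigma')^T\nabla^2\phi\,\sigma'+\sum_i\phi_i\sigma_i''$. The first term equals
$$\sum_{i<j}(\sigma_iH_{jj}-\sigma_jH_{ii})^2(\sigma_i^2+\sigma_j^2)^{-3/2},$$
which dominates the first sum in (6). The partial derivatives satisfy $\phi_i\ge1$ and $\phi_i-\phi_j\ge1$ for $i<j$. By (3), the second term therefore dominates the other two sums. Q.E.D.

### 2.3 Convex functions with the symmetries of one entry

Let $u\in\Re^n$ be a unit vector. Call $\psi:\mathcal S^n\to\Re$ *$u$-invariant* if $\psi(OXO^T)=\psi(X)$ for all orthogonal $O$ with $Ou=u$. Averaging over this group shows that both convex parts of a $u$-invariant function can be taken $u$-invariant. This does not increase their Lipschitz constants in any orthogonally invariant norm.

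The next lemma plays the role that positivity of matrices of divided differences plays in the work of Löwner [10] and Kraus [9].

**Lemma 2.3** *Let $\psi$ be convex and $u$-invariant, and let $G\in\partial\psi(X)$. Then:*

(i) *$y^TGXz=z^TGXy$ for all $y,z\perp u$;*

(ii) *if $w\perp u$ is a unit vector with $Xw=\lambda w$, and $\gamma=w^TGw$, then*
$$y^T(\gamma I-G)(\lambda I-X)y\ge0\qquad\forall\,y\perp u,w .$$

**Proof.** Let $Z$ be skew-symmetric with $Zu=0$. Since $\psi$ is constant along $e^{tZ}Xe^{-tZ}$, the subgradient inequality shows that $G\bullet e^{tZ}Xe^{-tZ}$ is maximal at $t=0$. With $[Z,X]=ZX-XZ$, this gives
$$G\bullet[Z,X]=0,\qquad G\bullet[Z,[Z,X]]\le0 .$$
The first relation with $Z=yz^T-zy^T$ is (i). For (ii), take $Z=yw^T-wy^T$ and $x=(X-\lambda I)y$. Then $[Z,X]=-xw^T-wx^T$ and
$$[Z,[Z,X]]=2(y^Tx)ww^T-yx^T-xy^T .$$
The second relation now reads $y^T(\gamma I-G)x\le0$. Q.E.D.

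## 3 Upper Bounds over Nonsymmetric Matrices

Assume that $\|W\|_\infty\le1$. For real $|z|<1$ define the norm
$$\nu_z(A):=\|(I+zW)^{1/2}A\|_*={\rm tr}\sqrt{|A|\,(I+zW)\,|A|}\,.$$
It is smooth in $(z,A)$ where $A$ has full rank, and there
$$\frac{\partial}{\partial z}\nu_z(A)\Big|_{z=0}=\tfrac12f_W(A). \tag{7}$$
We shall replace this derivative by a signed average of the norms $\nu_z$. The error is controlled by continuing the second derivative of $\nu_z$ to complex $z$.

**Lemma 3.1** *Let $m>n$, let $A$ be regular and let $H\in\mathcal M_{n,m}$. Then $h(z):=\nu_z''(A;H)$ extends holomorphically to $|z|<1$, and*
$$|h(z)|\le20\,n^4\,\Omega''(A;H)\qquad\text{for }|z|\le\tfrac12 .$$

**Proof.** After an orthogonal change of bases, which also conjugates $W$, we may assume that $A=[\Sigma\ 0]$. For real $z$ let $R=(\Sigma(I+zW)\Sigma)^{1/2}$. There is an orthogonal $U$ with $U^T(I+zW)^{1/2}=R\Sigma^{-1}$. Hence
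$$\nu_z(A+tH)=\big\|[R\ 0]+tR\Sigma^{-1}H\big\|_* .$$
By (5),
$$h(z)=\frac1\pi\int_0^\infty y^2\,{\rm tr}(E^T\Gamma_yE\Gamma_y)\,dy+{\rm tr}(H_2^T\Sigma^{-1}R\Sigma^{-1}H_2), \tag{8}$$
where now $E=R\Sigma^{-1}H_1-H_1^T\Sigma^{-1}R$.

Put $D_y=(y^2I+\Sigma^2)^{-1/2}$ and $B_y=\Sigma D_y$, so that $\|B_y\|_\infty\le1$. Then
$$\Gamma_y=D_y\big[(I+zB_yWB_y)^{-1}\big]D_y,\qquad D_y^2-\Gamma_y=D_yB_y\big[zW(I+zB_y^2W)^{-1}\big]B_yD_y, \tag{9}$$
and, by (4),
$$\Delta:=R-\Sigma=\frac2\pi\int_0^\infty y^2(D_y^2-\Gamma_y)\,dy .$$
The two brackets in (9) are holomorphic in $|z|<1$ and locally bounded there, uniformly in $y$. These formulas therefore continue $\Gamma_y$, $R$ and $h$ holomorphically, and $\Delta^T=\Delta$ persists.

Let $|z|\le\frac12$. The brackets then have norms at most 2 and 1, respectively. By (4),
$$|\Delta_{ij}|\le\frac{\sigma_i\sigma_j}{\sigma_i+\sigma_j}. \tag{10}$$
We have $E_{ii}=0$ and, for $i\ne j$,
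$$E_{ij}=H_{ij}-H_{ji}+\Delta_{ij}\frac{\sigma_iH_{jj}-\sigma_jH_{ii}}{\sigma_i\sigma_j}+\sum_{k\ne j}\frac{\Delta_{ik}H_{kj}}{\sigma_k}-\sum_{k\ne i}\frac{\Delta_{jk}H_{ki}}{\sigma_k}.$$
Each of these $2n+1$ terms has absolute value at most $\sqrt{q(\sigma_i+\sigma_j)}$. For the first three this is immediate from (6) and (10). For the terms of the first sum, and symmetrically for the second, it follows from
$$\frac{|\Delta_{ik}H_{kj}|^2}{\sigma_k^2}\le\Big(\frac{\sigma_i}{\sigma_i+\sigma_k}\Big)^2(\sigma_k+\sigma_j)\,q\le(\sigma_i+\sigma_j)\,q .$$
By (9) and (4), the first term of (8) is thus bounded in absolute value by
$$\frac4\pi\int_0^\infty y^2\|D_yED_y\|_{\mathcal F}^2\,dy=2\sum_{i,j}\frac{|E_{ij}|^2}{\sigma_i+\sigma_j}\le18n^4q .$$
By (10), $|(\Sigma^{-1}R\Sigma^{-1})_{ij}|\le2/\sqrt{\sigma_i\sigma_j}$. So the second term of (8) is bounded by $2(\sum_ir_i/\sqrt{\sigma_i})^2\le2nq$. Lemma 2.2 completes the proof. Q.E.D.

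**Proposition 3.2** *Let $n\le m$ and $\|W\|_\infty\le1$. The following results hold on $\mathcal M_{n,m}$:*

(i) *$f_W+80n^4\Omega$ is convex;*

(ii) *$f_W$ is a difference of two seminorms, each at most $(25\log_2n+56)\|\cdot\|_*$.*

**Proof.** Appending a zero column, we may assume that $m>n$. For regular $A$, let $h$ be as in Lemma 3.1 and put $M=20n^4\Omega''(A;H)$. By (7), $f_W''(A;H)=2h'(0)$. By Cauchy's estimate, the $k$th Taylor coefficient of $h$ is at most $2^kM$ in absolute value. The case $k=1$ proves (i).

(ii) Let $N=\lceil5\log_2n\rceil+10$. Bernstein's inequality [4, Chapter 5] gives
$$|p'(0)|\le4N\max_{[-1/4,\,1/4]}|p|$$
for real polynomials $p$ of degree at most $N$. By the Hahn-Banach theorem there is a signed measure $\mu$ on $[-\frac14,\frac14]$, of total variation at most $4N$, with $\int p\,d\mu=p'(0)$ for these polynomials. Since $\int d\mu=0$, its positive and negative parts $\mu_1,\mu_2$ each have mass at most $2N$.

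On this interval $h$ differs from its Taylor polynomial of degree $N$ by at most $2^{-N}M$. Hence the function $\rho:=\frac12f_W-\int\nu_z\,d\mu(z)$ satisfies
$$|\rho''(A;H)|=\Big|h'(0)-\int h\,d\mu\Big|\le\eta\,\Omega''(A;H),\qquad\eta:=80Nn^42^{-N}.$$
So $\rho+\eta\Omega$ is convex. Define
$$\psi_2:=2\int\nu_z\,d\mu_2+2\eta\Omega,\qquad\psi_1:=f_W+\psi_2=2\int\nu_z\,d\mu_1+2(\rho+\eta\Omega).$$
Both functions are convex, even and positively homogeneous, so they are seminorms. Moreover,
$$\psi_2\le\big(4N\sqrt{5/4}+320Nn^52^{-N}\big)\|\cdot\|_*\le5N\|\cdot\|_*$$
and $\psi_1\le(5N+1)\|\cdot\|_*$. Finally, $5N+1\le25\log_2n+56$. Q.E.D.

## 4 Lower Bounds over Symmetric Matrices and the Main Result

Put $X_-:=\frac12(|X|-X)$. For a unit vector $u\in\Re^n$ let
$$\theta_n(X):=u^TX_-u,\qquad X\in\mathcal S^n .$$
The numbers ${\rm dc}_*(\theta_n)$ and ${\rm dc}_\infty(\theta_n)$ do not depend on $u$. They are nondecreasing in $n$, and they are at least $\frac12$ because $\theta_n(-uu^T)=1$.

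We first need a bounded rational function with a large derivative. The construction is the classical one of Chebyshev rational functions, the extremal functions of Bernstein-type inequalities [4, Chapters 3 and 7].

**Lemma 4.1** *Let $N\ge64$, let $t_j=\frac52+\frac jN$ for $0\le j\le N$, and let $R(t)=\prod_{j=1}^N(t_j-t)$. There are real polynomials $P,S$ of degree at most $N$ and a point $a\in[-2,-1]$ such that:*

(i) *$(4-t)P^2+(2-t)S^2=(4-t)R^2$;*

(ii) *$|S|\le2\cdot3^N$ on $[2,4]$;*

(iii) *$|(P^2/R^2)'(a)|\ge N/32$.*

**Proof.** Let $\alpha_j=(t_j-2)/2\in[\frac14,\frac34]$ and $d(t)=(4-t)(2-t)$. For $t<2$ put
$$\zeta_j(t)=\sqrt{\alpha_j(4-t)}+{\rm i}\sqrt{(1-\alpha_j)(2-t)} .$$
Then $|\zeta_j|^2=t_j-t$ and $\zeta_j^2=l_j+{\rm i}b_j\sqrt d$, where
$$l_j=\alpha_j(4-t)-(1-\alpha_j)(2-t),\qquad b_j=2\sqrt{\alpha_j(1-\alpha_j)} .$$
Expanding the product gives $\prod_{j=1}^N\zeta_j^2=P+{\rm i}\sqrt d\,Q$, with real polynomials $P$ and $Q$ of degrees at most $N$ and $N-1$. Taking absolute values gives $P^2+dQ^2=R^2$. Thus (i) holds with $S=(4-t)Q$.

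On $[2,4]$ we have $|l_j|\le2$, $b_j\le1$ and $|d|\le1$. The same expansion then gives $|Q|\le3^N$, which proves (ii).

For $t<2$ we have $P/R=\cos\Theta$, where $\Theta=2\sum_{j=1}^N\arg\zeta_j$. On $[-2,-1]$,
$$-\Theta'(t)=\sum_{j=1}^N\frac{b_j}{\sqrt{d(t)}\,(t_j-t)}\ge\frac{N\sqrt3/2}{\sqrt{24}\cdot5.5}\ge\frac N{32}.$$
Hence $2\Theta$ varies by more than $\pi$ on this interval, and $|\sin2\Theta(a)|=1$ for some $a$ in it. Since $(\cos^2\Theta)'=-\Theta'\sin2\Theta$, (iii) follows. Q.E.D.

**Proposition 4.2** *For all $n$, ${\rm dc}_*(\theta_n)\ge c\log n$.*

**Proof.** Let $N\ge64$, $k=\lceil e^{7N}\rceil$ and $n=N+2+k(k+1)\le e^{15N}$. We show that $K:={\rm dc}_*(\theta_n)$ satisfies
$$7K\ge N/80-1. \tag{11}$$
By monotonicity in $n$ and the lower bound $\frac12$, this proves the proposition.

*Step 1. Test vectors.* Use the notation of Lemma 4.1 and put $t_{N+1}=a$. Split $\Re^n$ into a leading block with coordinates $0,\dots,N+1$ and $k+1$ further blocks of dimension $k$. On the leading block define
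$$X_0={\rm diag}(t_0,\dots,t_{N+1}),\qquad u_0=u_{N+1}=\frac1{\sqrt3},\qquad u_j=\frac1{\sqrt{3N}}\quad(1\le j\le N).$$
Let $\varpi(t)=\prod_{j=0}^{N+1}(t-t_j)$. For a polynomial $p$, let $y_p$ have the entries $p(t_j)/(u_j\varpi'(t_j))$. Extend $X_0$, $u$ and $y_p$ by zeros. Then $X_0y_p=y_{tp}$. By Lagrange interpolation, $y_p\perp u$ whenever $\deg p\le N$.

Only the entries $0$ and $N+1$ of $y_R$ are nonzero, and
$$\|y_R\|^2=6/(t_0-a)^2\le\tfrac12. \tag{12}$$
For $0\le j\le N$ we have $|\varpi'(t_j)|\ge2\,j!\,(N-j)!/N^N\ge2(2e)^{-N}$. Also $|S(a)|\le2|R(a)|$ by Lemma 4.1 (i). Together with Lemma 4.1 (ii), this gives
$$\|y_S\|^2\le3N(N+1)(6e)^{2N}+1\le e^{6N}. \tag{13}$$

*Step 2. Choice of a scale.* Write $\theta_n=\psi_1-\psi_2$ with $\psi_1,\psi_2$ convex, $u$-invariant and $K$-Lipschitz. All their subgradients have spectral norm at most $K$.

Let $\Pi_0,\dots,\Pi_k$ be the projections onto the further blocks. Put $Y=\sum_l5^l\Pi_l$ and take $G_0\in\partial\psi_2(Y)$. Since $G_0\bullet(\Pi_k-\Pi_0)\le2kK$, there is an $l$ for which $D:=\Pi_{l+1}-\Pi_l$ satisfies $G_0\bullet D\le2K$. Put
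$$X=Y+5^l(X_0-D)$$
and take $G_2\in\partial\psi_2(X)$. Monotonicity of the subdifferential gives $(G_2-G_0)\bullet(X_0-D)\ge0$. As $\|X_0\|_*\le4N$, it follows that
$$G_2\bullet D\le2K+2K\|X_0\|_*\le9KN .$$

The matrix $5^{-l}X$ equals $X_0$ on the leading block, $2I$ on block $l$ and $4I$ on block $l+1$. By the last inequality there are coordinate vectors $w$ in block $l$ and $w'$ in block $l+1$ such that $\gamma=w^TG_2w$ and $\gamma'=w'^TG_2w'$ satisfy
$$0\le\gamma'-\gamma\le9KN/k. \tag{14}$$
The left inequality is Lemma 2.3 (ii) with $y=w'$.

Since $X$ is nonsingular, $\theta_n$ is differentiable at $X$. By the Daleckii-Krein formula [3, Chapter V], its gradient $F$ vanishes outside the leading block. On that block, $F_{ij}$ is $u_iu_j$ times the divided difference of $\max\{-t,0\}$ at $t_i,t_j$. Equivalently,
$$F_{ij}=u_iu_j\operatorname*{Res}_{t=a}\frac{-t}{(t-t_i)(t-t_j)}. \tag{15}$$
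Comparing directional derivatives shows that $G_1:=G_2+F\in\partial\psi_1(X)$. The matrices $G_1$ and $G_2$ give the same values $\gamma$ and $\gamma'$.

*Step 3. A bound for both subgradients.* Let $G$ be $G_1$ or $G_2$, and put $\langle p,r\rangle=y_p^T(\gamma'I-G)y_r$ for polynomials $p,r$. By Lemma 2.3 (i), $\langle tp,r\rangle=\langle p,tr\rangle$ when both degrees are at most $N$. Hence $\langle t^i,t^j\rangle$ depends only on $i+j$ for $i,j\le N+1$. For such degrees, $\langle p,r\rangle$ is therefore a linear function of the product $pr$. Lemma 4.1 (i) now gives
$$\langle P,(4-t)P\rangle+\langle S,(2-t)S\rangle=\langle R,(4-t)R\rangle .$$
By (12), the right side is at most $2K\cdot6\cdot\frac12=6K$. The first term on the left is nonnegative by Lemma 2.3 (ii) applied to $w'$. The same lemma applied to $w$, together with (13) and (14), gives
$$\langle S,(2-t)S\rangle\ge(\gamma'-\gamma)\,y_S^T(2I-X_0)y_S\ge-36KNe^{6N}/k\ge-K .$$
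Thus $\langle P,(4-t)P\rangle\in[0,7K]$ for both $G_1$ and $G_2$. Subtracting, we obtain
$$|y_P^TFy_{(4-t)P}|\le7K. \tag{16}$$

*Step 4. Evaluation.* For $\deg p\le N+1$ we have the partial fraction expansion
$$\frac{p(t)}{\varpi(t)}=\sum_j\frac{p(t_j)}{\varpi'(t_j)(t-t_j)} .$$
Hence, by (15),
$$y_P^TFy_{(4-t)P}=\operatorname*{Res}_{t=a}\frac{t(t-4)P^2}{\varpi^2}=\Big(\omega\,\frac{P^2}{R^2}\Big)'(a),\qquad\omega(t):=\frac{t(t-4)}{(t-5/2)^2}.$$
On $[-2,-1]$ we have $\omega\ge\frac25$, $|\omega'|\le1$ and $P^2\le R^2$. By Lemma 4.1 (iii), the left side of (16) is at least $N/80-1$. This proves (11). Q.E.D.

The next result shows that passing to the spectral norm costs a full factor of order $n$, even for one entry.

**Proposition 4.3** *For all $k\ge1$,*
$${\rm dc}_\infty(\theta_{3k+1})\ge\frac k4\,{\rm dc}_*(\theta_k).$$
*Consequently ${\rm dc}_\infty(\theta_n)\ge c\,n\log n$ for all $n$.*

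**Proof.** Let $u=(e_1+e_{k+1})/\sqrt2$ and $\Lambda={\rm dc}_\infty(\theta_{3k+1})$. Write $\theta_{3k+1}=\psi_1-\psi_2$ with $\psi_1,\psi_2$ convex, $u$-invariant and $\Lambda$-Lipschitz in the spectral norm. Let $B=[I\ \ {-e_1}]\in\mathcal M_{k,k+1}$, so that $Bu=0$. For $Y\in\mathcal S^k$ and $s>0$ define
$$X_s(Y)=B^TYB+s\,e_{k+1}e_{k+1}^T,\qquad Z_s(Y)=X_s(Y)\oplus s^2I_k\oplus(-s^2I_k).$$

Let $G\in\partial\psi_i(Z_s(Y))$. Since $\|G\|_*\le\Lambda$, each of the last two blocks contains a diagonal entry of $G$ of absolute value at most $\Lambda/k$. Apply Lemma 2.3 (ii) to these two coordinate vectors, with $\lambda=\pm s^2$. For every unit vector $y\in\Re^{k+1}$ orthogonal to $u$ we obtain
$$|y^TGy|\le\frac\Lambda k+\frac{2\Lambda\|X_s(Y)\|_\infty}{s^2}=\frac\Lambda k+o(1)\qquad(s\to\infty).$$
The matrix $B^T(Y'-Y)B$ has range orthogonal to $u$ and nuclear norm at most $2\|Y'-Y\|_*$. The subgradient inequality therefore gives
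$$\psi_i(Z_s(Y'))-\psi_i(Z_s(Y))\ge-(2\Lambda/k+o(1))\|Y'-Y\|_* .$$
The convex functions $\psi_i(Z_s(\cdot))-\psi_i(Z_s(0))$ are Lipschitz uniformly in $s$. Along a sequence $s\to\infty$ they thus converge to convex functions, and the limits are $(2\Lambda/k)$-Lipschitz in the nuclear norm.

It remains to identify the difference of the limits. For $b>2\|Y\|_\infty$, block inversion gives
$$(X_s(Y)+bI)^{-1}\to(Y+bI)^{-1}\oplus0 .$$
Apply the continuous function $x\mapsto\max\{b-1/x,0\}$, with value 0 at $x=0$. This yields $X_s(Y)_-\to Y_-\oplus0$, so that $\theta_{3k+1}(Z_s(Y))\to\frac12e_1^TY_-e_1$. Hence ${\rm dc}_*(\theta_k)\le4\Lambda/k$. The last assertion follows from Proposition 4.2. Q.E.D.

We can now prove the main result.

**Theorem 4.4** *There are absolute constants $c,C>0$ with the following property. For all $n\le m$, all $W\in\mathcal S^n$ and every orthogonally invariant norm $\|\cdot\|_\diamond$ on $\mathcal M_{n,m}$, with $\tau=\|[I\ 0]\|_\diamond$,*
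$$c\,\frac n\tau\,\beta(W)\ \le\ {\rm dc}_\diamond(f_W|_{\mathcal S^n})\ \le\ {\rm dc}_\diamond(f_W)\ \le\ C\,\frac n\tau\,\beta(W).$$

**Proof.** Write $W=\alpha I+\frac12{\rm sp}(W)W_0$ with $|\alpha|\le\|W\|_\infty$ and $\|W_0\|_\infty\le1$. Since $f_I=\|\cdot\|_*$, Proposition 3.2 gives ${\rm dc}_*(f_W)\le C\beta(W)$. The upper bound follows from (2).

By (2) again, it remains to show that $\Lambda:={\rm dc}_\infty(f_W|_{\mathcal S^n})\ge c\,n\beta(W)$. Evaluating $f_W$ at rank one projections and at $I$ gives
$$\|W\|_\infty\le2\Lambda,\qquad n\|W\|_\infty\le|{\rm tr}\,W|+n\,{\rm sp}(W)\le2\Lambda+n\,{\rm sp}(W). \tag{17}$$
The first inequality settles any bounded range of $n$, so let $n$ be large.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $W$, with orthonormal eigenvectors $v_1,\dots,v_n$. Put $\lambda=\lambda_{\lceil n/2\rceil}$ and $k=\lfloor n/2\rfloor$. For $2\le i\le k$ choose a unit vector $x_i$ in the span of $v_i$ and $v_{n+1-i}$ with $x_i^TWx_i=\lambda$. Let $u$ be $v_1$ or $v_n$, whichever has its eigenvalue farther from $\lambda$.

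The compression of $W$ to the span of $u,x_2,\dots,x_k$ is $\lambda I+b\,uu^T$, where $\frac12{\rm sp}(W)\le|b|\le2\|W\|_\infty$. For symmetric $X$ supported on this subspace,
$$f_W(X)=\lambda\|X\|_*+b\,u^TXu+2b\,\theta_k(X).$$
Proposition 4.3 and (17) give
$$c\,{\rm sp}(W)\,n\log n\le\Lambda+3n\|W\|_\infty\le7\Lambda+3n\,{\rm sp}(W).$$
For large $n$ this yields ${\rm sp}(W)\,n\log n\le C\Lambda$. Then (17) also yields $n\|W\|_\infty\le C\Lambda$. Q.E.D.

In the next corollary, $\mathcal S^n\times\mathcal S^n$ carries the norm $\|[X\ Y]\|_{\mathcal F}$.

**Corollary 4.5** *Let $\Phi$ be the projection $X\mapsto X_+$, the function $\Phi_{\min}$, the function $\Phi_{\rm FB}$, or $\Psi_{\rm FB}(\varepsilon,\cdot,\cdot)$ with $\varepsilon$ fixed. Then, for all $W\in\mathcal S^n$,*
$$c\sqrt n\,\beta(W)\le{\rm dc}_{\mathcal F}(W\bullet\Phi)\le C\sqrt n\,\beta(W).$$
*In particular, for $n\ge2$ every entry of $\Phi$ has DC constant of order $\sqrt n\log n$.*

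**Proof.** Here $\tau=\sqrt n$. The upper bound follows from (1), Theorem 4.4 and $\|W\|_{\mathcal F}\le\sqrt n\|W\|_\infty$. For the lower bound, note that the even parts of $X_+$, $\Phi_{\min}(X,0)$ and $\Phi_{\rm FB}(X,0)$ are $\frac12|X|$, $-\frac12|X|$ and $-|X|$. Also, $s^{-1}\Psi_{\rm FB}(\varepsilon,sX,0)\to\Phi_{\rm FB}(X,0)$ as $s\to\infty$. An entry corresponds to $W=\frac12(e_ie_j^T+e_je_i^T)$, for which ${\rm sp}(W)=1$. Q.E.D.

The same order occurs for $G^{\rm mat}$ whenever $g$ has a kink.

**Corollary 4.6** *Let $g:\Re\to\Re$ be even and a difference of two globally Lipschitz convex functions. Let $V$ be the total variation of the measure $g''$. With $\|\cdot\|_\diamond$ and $\tau$ as in Theorem 4.4, the following results hold:*

(i) *${\rm dc}_\diamond(W\bullet G^{\rm mat})\le CV\|W\|_\infty(n/\tau)\log(2n)$;*

(ii) *if $g$ is not differentiable at some point, then each diagonal entry of $G^{\rm mat}$ has DC constant at least $c_g(n/\tau)\log n$ for $n\ge n_g$, where $c_g>0$ and $n_g$ depend only on $g$.*

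**Proof.** (i) By (2) it suffices to treat the nuclear norm. First let $m=2n$, which also covers smaller $m$, and put $\widehat W=W\oplus0\in\mathcal S^{3n}$. By [11, Proposition 3.3], $G^{\rm mat}(A)$ is the leading $n\times n$ block of $g(\Xi(A))$. Since $g$ is even, $g(t)=g(0)+\frac12\int(|t-s|-|s|)\,g''(ds)$. Hence
$$W\bullet G^{\rm mat}(A)=g(0)\,{\rm tr}\,W+\frac12\int\big[f_{\widehat W}(\Xi(A)-sI)-f_{\widehat W}(-sI)\big]\,g''(ds).$$
Insert the decomposition of $f_{\widehat W}$ from Proposition 3.2 and split $g''$ into its positive and negative parts. As $\|\Xi(A)\|_*=2\|A\|_*$, the bound follows.

After averaging over right multiplication by orthogonal matrices, the two convex parts depend only on $AA^T$. They therefore define functions on $\mathcal M_{n,m}$ for all $m>2n$. Convexity and the Lipschitz bound persist, because one rotation on the right moves any two matrices into the first $2n$ columns.

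(ii) Let the one-sided derivatives of $g$ differ at $s$. For $X\in\mathcal S^n$ we have $G^{\rm mat}(X)=g(X)$, and
$$\lim_{t\downarrow0}t^{-1}u^T[g(sI+tX)-g(s)I]u=g_+'(s)\,u^TXu+(g_+'(s)-g_-'(s))\,\theta_n(X).$$
Now use Proposition 4.3 and (2). Q.E.D.

## 5 The Second Order Cone

For $x=(x_1,x_2)\in\Re\times\Re^{n-1}$, the Jordan square is $x^2=(\|x\|^2,2x_1x_2)$ and the spectral values are $x_1\pm\|x_2\|$. Each $v$ in the cone $\{v_1\ge\|v_2\|\}$ has a unique square root in the cone. This root lies in the span of $v$ and $e=(1,0)$. As in [11], for $a=(a^{(1)},\dots,a^{(p)})\in(\Re^n)^p$ put
$$\chi(a):=\sqrt v,\qquad v:=\sum_{i=1}^p(a^{(i)})^2 .$$
The smoothed Fischer-Burmeister function of this cone is $x+y-\chi(\varepsilon e,x,y)$. In [11], $\chi$ is expressed through the modulus of a matrix with $n$ rows. Along any one line four rows suffice, and so no growth with $n$ occurs.

**Theorem 5.1** *For all $n\ge2$, $p\ge1$ and unit vectors $w\in\Re^n$, the function $w^T\chi$ has DC constant at most $C$ in the Euclidean norm. The same holds for $w^T(x+y-\chi(\varepsilon e,x,y))$ as a function of $(\varepsilon,x,y)$.*

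**Proof.** Padding with zeros, assume that $n\ge4$. Let $s_\pm=(v_1\pm\|v_2\|)^{1/2}$ and
$$\varphi(a):=80\cdot4^4\,\Omega({\rm diag}(s_+,s_+,s_-,s_-)).$$
The functions $\varphi$ and $\varphi+w^T\chi$ are even, positively homogeneous and bounded by $C\|a\|$. It suffices to prove that they are convex on every line.

On a line, $v_2$ is a quadratic polynomial in the parameter, so it stays in a subspace of dimension three. After a rotation of $\Re^{n-1}$, which leaves $\varphi$ unchanged, we have $v\in\Re^4\times\{0\}$ on this line.

Let $J_1,J_2,J_3\in\mathcal S^4$ be the real forms of the Pauli matrices, which are anticommuting involutions. For $x\in\Re^n$ put $\iota(x)=x_1I+\sum_{k=1}^3(x_2)_kJ_k$. If $x\in\Re^4\times\{0\}$, then $\iota(x^2)=\iota(x)^2$ and $\iota(w)\bullet\iota(x)=4w^Tx$. Moreover, $\iota(x)$ then has the double eigenvalues $x_1\pm\|x_2\|$.

Let $A$ be the row of blocks consisting of all $\iota(a^{(i)})$ and all $(a_2^{(i)})_kI$ with $k>3$. Then $A$ is linear in $a$, and $AA^T=\iota(v)$ on the line. Hence, on the line,
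$$w^T\chi(a)=\tfrac14\iota(w)\bullet|A|,\qquad\varphi(a)=80\cdot4^4\,\Omega(A).$$
Since $\|\iota(w)\|_\infty\le\sqrt2$, Proposition 3.2 (i) applies. The last assertion follows by composing with a linear isometry and adding a linear function. Q.E.D.

## 6 Operators on Hilbert Space

Let $\mathcal H$ be an infinite dimensional real Hilbert space. For $1\le p<\infty$, let $\mathcal C_p$ be the space of self-adjoint operators on $\mathcal H$ with finite Schatten $p$-norm.

**Theorem 6.1** *Let $W$ be a self-adjoint operator in the class dual to $\mathcal C_p$ (a bounded operator if $p=1$). If $W$ is not a multiple of the identity, then there is no open ball of $\mathcal C_p$ on which $f_W(X)={\rm tr}(W|X|)$ is a difference of two continuous convex functions.*

**Proof.** Suppose that $f_W=\psi_1-\psi_2$ on a ball, with $\psi_1,\psi_2$ continuous and convex. Choose $X_0$ of finite rank in the ball. There are orthonormal vectors $x,x'$ with $\langle x,Wx'\rangle\ne0$. Choose orthonormal $v,v'\in\ker X_0$ orthogonal to both.

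Let $O_t$ rotate $v$ towards $x$ and $v'$ towards $x'$ by the angle $t$. Then $\langle O_tv,WO_tv'\rangle$ is a nonzero trigonometric polynomial in $t$. Replacing $X_0$ by $O_tX_0O_t^T$ for a small $t>0$, we may thus assume that $\ker X_0$ contains a plane on which the compression $W_2$ of $W$ has ${\rm sp}(W_2)>0$.

Both $\psi_i$ are $K$-Lipschitz near $X_0$ for some $K$. Their directional derivatives at $X_0$ are therefore convex and globally $K$-Lipschitz, in the Schatten $p$-norm and hence in the nuclear norm. If $Y$ is supported on $\ker X_0$, then $|X_0+tY|=|X_0|+t|Y|$ for $t\ge0$. Consequently
$$f_W(Y)=\psi_1'(X_0;Y)-\psi_2'(X_0;Y).$$
Restrict to an $n$-dimensional subspace of $\ker X_0$ that contains the plane. Theorem 4.4 gives $K\ge c\,{\rm sp}(W_2)\log n$ for every $n\ge2$, which is impossible. Q.E.D.

For $p=2$, the metric projection $X\mapsto X_+$ onto the positive cone is nonexpansive. By Theorem 6.1, none of its nonzero linear coordinates is a difference of continuous convex functions on any ball.

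## 7 Conclusions

We determined the DC constant of every linear functional of the matrix modulus in every orthogonally invariant norm, up to absolute factors. The logarithm in the upper bound comes from Bernstein's inequality, and Chebyshev rational functions show that a single entry already requires it. The result gives the exact order for the entries of the semidefinite projection and of the matrix valued min and Fischer-Burmeister functions. The constant stays bounded for the second order cone. On the self-adjoint trace class in infinite dimensions, the only DC linear functionals of the modulus are the multiples of the trace norm.

We did not optimize the absolute constants, and the one in the lower bound is very small. Whether ${\rm dc}_*(\theta_n)/\log n$ converges is left open. For differentiable $g$, Corollary 4.6 gives only an upper bound.
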